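\documentclass[journal,onecolumn,10pt,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathcal{N}}
\newcommand\I{\mathbf{I}}
\newcommand\bC{\mathbf{C}}
\newcommand\bS{\mathbf{\Sigma}}
\newcommand\bL{\mathbf{\Lambda}}
\newcommand\Tr{\operatorname{Tr}}
\newcommand\dv{\operatorname{div}}
\newcommand\dist{\operatorname{dist}}
\newcommand\KL{\operatorname{KL}}
\newcommand\Err{\operatorname{Err}}
\newcommand\Gap{\operatorname{Gap}}
\newcommand\Uin{U_{\mathrm{in}}}
\newcommand\Uout{U_{\mathrm{out}}}
\newcommand\pb{p^{(\beta)}}

\begin{document}

\title{A Sharp Threshold for Approximate Tempering by Score- and Variance-Scaled Reverse Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
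\maketitle

\begin{abstract}
A single score-based model can trade perception for distortion by multiplying the noise variance of its reverse diffusion by $\lambda>0$, or its score by $a>1/2$. On a Gaussian posterior $p$ the two controls are interchangeable: the output is the tempered density proportional to $p^\beta$, with $\beta=(2a-1)/\lambda$. We determine how far this remains true when $p$ is a Gaussian smoothing of an arbitrary compactly supported measure, for exact scores and continuous time. If $a\ge1$ and $\lambda\ge1$, the output log-density is uniformly within $24|\beta-1|\sqrt\beta\,w/\sigma$ of the tempered one, where $w$ is the Gaussian width of the support and $\sigma^2$ is the smallest smoothing variance. The bound does not involve the ambient dimension and needs no convexity or separation of modes. For every other pair $(a,\lambda)$ with $\beta\ne1$, the error is of order $1/\sigma^2$ already for a two-component mixture. For isotropic smoothing, we find the sharp range of exponents of every such sampler. In particular, variance scaling suppresses samples between modes with worst-case exponent $2-\lambda$ rather than $1/\lambda$, whereas score scaling attains the full exponent. For $\beta>1$ and isotropic smoothing, all these samplers are within $O(w/\sigma)$ of the optimal conditional tradeoff between log-loss and Kullback--Leibler divergence.
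\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{restoration} algorithm has to balance the accuracy of its output against the realism of its output distribution. This balance is the distortion-perception (DP) tradeoff \cite{Blau,Freirich}. Score-based generative models \cite{DDPM,Song} reach its realistic end by sampling from the posterior $p(x|y)$ of a signal given a measurement. Many applications call for outputs that are more concentrated than posterior samples, and one would like to obtain them from the same model by changing a parameter at inference time.

Wang, Bi, Zhang and Yuan \cite{Wang25} proposed to use the variance of the reverse diffusion for this purpose. Working with a Gaussian form of the noised posteriors, they showed that multiplying this variance by $\lambda$ multiplies the output covariance by $\lambda$. They deduced that the sampler attains the conditional DP tradeoff of a Gaussian posterior, for mean square error (MSE) and Wasserstein-2 distance. A later paper \cite{Wang26} scales the score instead, and its optimality theory is also Gaussian. Both controls were tested on images in \cite[App.~G]{Dhariwal}, and reduced noise is common in protein generation \cite{Yim,Geffner}. They serve as substitutes for \emph{tempering}, that is, for sampling from
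\begin{align*}
\pb(x)=\frac{p(x|y)^\beta}{\int p(x'|y)^\beta\,dx'},
\end{align*}
which they achieve exactly in the Gaussian case.

Outside that case the substitutes are known to be inexact \cite{Shih,TSR}, because tempering does not commute with adding noise \cite{Goyal}. Recent work has therefore modified the sampler. Feynman--Kac correctors \cite{FKC} attach weights to many trajectories and resample them. Temporal score rescaling \cite{TSR} narrows the components of a well-separated isotropic mixture while keeping their weights, and \cite{VCTS} combines score scaling with a shift of the noise level. To our knowledge, there has been no two-sided estimate, accurate to leading order, of what the simple uncorrected samplers produce on a general multimodal target. Such an estimate matters most for unlikely outputs, for example the interpolations between modes that have been identified with hallucinations \cite{Aithal,Ashiq}, since suppressing unlikely outputs is the purpose of the control.

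In this paper, we give this estimate for the whole family of samplers with score factor $a>1/2$ and variance factor $\lambda>0$. We assume exact conditional scores and continuous time. The posterior is any Gaussian smoothing of a compactly supported measure. We write $w$ for the Gaussian width of the support, $\sigma^2$ for the smallest smoothing variance, and $\beta=(2a-1)/\lambda$. Our contributions are as follows.
\begin{itemize}
\item First, we prove that a sampler which scales \emph{neither the score nor the noise down} tempers every such posterior, up to a uniform error $O(w/\sigma)$ in the log-density (Theorem~\ref{thm:temper}). The log-density itself varies by order $1/\sigma^2$ between modes. To lower the temperature, one should thus keep the usual noise and multiply the score by $(1+\beta)/2$.
\item Second, for isotropic smoothing, we show that every sampler in the family acts with exponents between $\beta$ and an explicit number $\gamma$, and that both are attained (Theorems~\ref{thm:exponents} and~\ref{thm:sharp}). It follows that the condition $\min\{a,\lambda\}\ge1$ is also necessary when $\beta\neq1$. For the sampler of \cite{Wang25}, $\beta=1/\lambda$ but $\gamma=2-\lambda$. At the exponential scale, no reduction of the noise does better than squaring the density midway between two equal modes.
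\item Finally, for $\beta>1$ and isotropic smoothing, we show that all these samplers attain the conditional tradeoff between log-loss and Kullback--Leibler (KL) divergence within $O(w/\sigma)$. We also find the exact worst-case exponent with which each of them suppresses interpolations (Theorem~\ref{thm:dp}).
\end{itemize}

\textbf{Notations:} Matrices are written in bold, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. The symbol $G$ denotes a standard Gaussian vector in $\R^d$, and $W_t$ a standard Brownian motion. The Gaussian width of a compact set $K$ is $w(K)=\E\max_{u\in K}\langle u,G\rangle$. Logarithms are natural. Constants $C$, and those implicit in $O(\cdot)$, depend only on $(a,\lambda)$ and may change from line to line.

\section{Backgrounds}\label{sec:background}

\subsection{Scaled reverse diffusion for posterior sampling}
Fix a measurement $y$ and abbreviate $p(x|y)$ to $p(x)$. In a variance preserving diffusion with schedule $\alpha_k$ \cite{DDPM}, the scaled reverse step is
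\begin{align*}
x_{k-1}=\frac1{\sqrt{\alpha_k}}\big(x_k+a(1-\alpha_k)\nabla_{x_k}\log p(x_k|y)\big)+\sqrt{\lambda(1-\alpha_k)}\,G_k .
\end{align*}
Put $\bar\alpha_k=\prod_{i\le k}\alpha_i$, divide the state by $\sqrt{\bar\alpha_k}$, and index it by the noise level $(1-\bar\alpha_k)/\bar\alpha_k$. Let $p_t=p*\N(0,t\I)$ and $s_t=\nabla\log p_t$. The continuous-time form of the sampler is then
\begin{align}
d\overleftarrow X_t=a\,s_{T-t}(\overleftarrow X_t)\,dt+\sqrt\lambda\,dW_t,\qquad \overleftarrow X_0\sim\N(0,(1+T)\I).\label{eq:sampler}
\end{align}
We study the limit law $q$ of the output $\overleftarrow X_T$ as $T\to\infty$. Throughout,
\begin{align*}
a>\tfrac12,\qquad \lambda>0,\qquad \beta=\frac{2a-1}{\lambda},\qquad \theta=\frac{\beta-1}2 .
\end{align*}
The standard sampler has $a=\lambda=1$, and the sampler of \cite{Wang25} has $a=1$ and $\lambda\le1$. The line $\beta=1$ consists of the familiar exact samplers with different amounts of noise \cite{Karras}. The combination $2a-1$ also arises in the analysis of classifier-free guidance in \cite{Bradley}.

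\subsection{Posterior model}
Our standing assumption is
\begin{align}
p=\mu*\N(0,\bS),\qquad \bS\succeq\sigma^2\I,\quad\sigma>0,\label{eq:model}
\end{align}
where $\mu$ is a probability measure supported in $\{|u|\le R\}$. Let $K$ be the convex hull of its support and let $w=w(K)$. Gaussian posteriors are the case $w=0$. The model includes all finite Gaussian mixtures with a common covariance. With $\bS=\sigma^2\I$, it describes an arbitrary posterior of bounded support when the sampler is stopped at noise level $\sigma^2$. If $\mu$ has $N$ atoms, then $w\le R\sqrt{2\log N}$. If $K$ has affine dimension $k$, then $w\le R\sqrt k$.

Write $\bC_t=\bS+t\I$ and $\tau=\sigma^2+t$. For $S\sim\mu$ independent of $G$, let $m_t(z)\in K$ and $\mathbf V_t(z)$ be the mean and covariance of $S$ given $S+\bC_t^{1/2}G=z$. Differentiating $p_t$ gives
\begin{align}
s_t(z)=\bC_t^{-1}(m_t(z)-z),\qquad
v_t:=\dv(\bC_t^{-1}m_t)=\Tr(\bC_t^{-1}\mathbf V_t\bC_t^{-1})\in\Big[0,\frac{R^2}{\tau^2}\Big].\label{eq:v}
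\end{align}

\subsection{Connection between the output and the tempered posterior}
Define the energies of the posterior and of the output by
\begin{align*}
p(x)=\det(2\pi\bS)^{-1/2}e^{-U(x)},\qquad q(x)=\det(2\pi\bS/\beta)^{-1/2}e^{-\hat U(x)} .
\end{align*}
They are related through an auxiliary process that starts at the output point and runs towards higher noise levels:
\begin{align}
d\xi_t=(a-1)s_t(\xi_t)\,dt+\sqrt\lambda\,dW_t,\quad \xi_0=x,\qquad A_T=\int_0^Tv_t(\xi_t)\,dt.\label{eq:xi}
\end{align}

\begin{lem}\label{lem:fk}
Under \eqref{eq:model}, the output of \eqref{eq:sampler} converges in law as $T\to\infty$. The limit has a density $q$, given by
\begin{align}
\hat U(x)=\beta U(x)-\log H(x),\qquad H(x)=\E\,e^{\theta A_\infty}.\label{eq:fk}
\end{align}
In particular, $H\ge1$ if $\beta\ge1$, and $H\le1$ if $\beta\le1$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:fk}.
\end{IEEEproof}

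Lemma~\ref{lem:fk} is a Feynman--Kac computation of the kind used to derive importance weights in \cite{FKC}. Our contribution is to estimate $H$. Since $q/\pb=H/\int H\pb$, the tempering error
\begin{align*}
\Err=\sup_{x\in\R^d}\Big|\log\frac{q(x)}{\pb(x)}\Big|
\end{align*}
satisfies
\begin{align}
\tfrac12(\sup\log H-\inf\log H)\le\Err\le\sup\log H-\inf\log H.\label{eq:osc}
\end{align}
The bound in \eqref{eq:v} only gives $|\log H|\le|\theta|R^2/\sigma^2$. This is as large as the energy barriers between modes, so it leaves the effective temperature undetermined.

\section{Tempering and DP Tradeoff with Scaled Reverse Diffusion}\label{sec:main}
We begin with the samplers that temper every posterior of the form \eqref{eq:model}. We then determine the exponents of the others and apply the results to the DP tradeoff.

\subsection{Samplers that scale nothing down}

\begin{thm}\label{thm:temper}
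Assume \eqref{eq:model}, and let $a\ge1$ and $\lambda\ge1$. Then, in every dimension,
\begin{align}
\Err\le 24\,|\beta-1|\sqrt\beta\;\frac w\sigma .\label{eq:temper}
\end{align}
If moreover $a>1$, $\bS=\sigma^2\I$, and $K$ has affine dimension $k$, then $\Err\le Ck\log(2+R/\sigma)$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:temper}.
\end{IEEEproof}

Every temperature is available in this range. For $\beta>1$ take $(a,\lambda)=((1+\beta)/2,1)$, and for $\beta<1$ take $(a,\lambda)=(1,1/\beta)$. A single trajectory then gives every event, however rare, its tempered probability up to the factor $e^{\pm\Err}$. For a mixture of $N$ components and fixed $\beta$, the bound is of lower order than $R^2/\sigma^2$ whenever $\log N\ll R^2/\sigma^2$.

The threshold has a geometric explanation. Apart from a deterministic factor, $J=e^{(a-1)A_T}$ is the Jacobian of the random map $x\mapsto\xi_T$. For $a>1$, the factor $H$ is therefore a moment of this Jacobian, of order
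\begin{align*}
\frac{\theta}{a-1}=\frac{\beta-1}{\lambda\beta-1}.
\end{align*}
The map can expand enormously near the boundary between two modes, but a change of variables controls the \emph{first} moment of $J$. The order above is at most one exactly when $\lambda\ge1$. For smaller $\lambda$, rare paths that stay near the boundary can dominate the moment. Our use of Gaussian width to remove the dimension is in the spirit of Eldan's work on nonlinear large deviations \cite{Eldan}.

\subsection{Sharp exponents of all scaled samplers}
Let $\bS=\sigma^2\I$ and split the energy into two nonnegative parts,
\begin{align*}
\Uout(x)=\frac{\dist(x,K)^2}{2\sigma^2},\qquad \Uin(x)=U(x)-\Uout(x).
\end{align*}
The first part is the cost of leaving the convex hull. The second is large at interpolations between modes and at modes of very small weight. Set
\begin{align}
\nu=\min\{1,a,\lambda\},\qquad
\gamma=\frac{\nu(2a-\nu)}{\lambda}=
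\begin{cases}
\beta, & \min\{a,\lambda\}\ge1,\\
2a-\lambda, & \lambda<\min\{1,a\},\\
a^2/\lambda, & a<1\text{ and }a\le\lambda.
\end{cases}\label{eq:gamma}
\end{align}

\begin{thm}\label{thm:exponents}
Assume \eqref{eq:model} with $\bS=\sigma^2\I$. For all $a>1/2$, $\lambda>0$ and $x\in\R^d$,
\begin{align*}
\min\{\beta,\gamma\}\,\Uin(x)-\frac{Cw}\sigma\;\le\;\hat U(x)-\beta\,\Uout(x)\;\le\;\max\{\beta,\gamma\}\,\Uin(x)+\frac{Cw}\sigma .
\end{align*}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:exponents}.
\end{IEEEproof}

Thus $\Uout$ always receives the nominal exponent $\beta$, while the exponent of $\Uin$ lies between $\beta$ and $\gamma$. Neither end of this interval can be improved.

\begin{thm}\label{thm:sharp}
Let $a>1/2$ and $\lambda>0$. In dimension one, with $\bS=\sigma^2$, the following hold.
\begin{itemize}
\item[(a)] If $\mu$ is uniform on $\{-R,R\}$, then $U(0)=\Uin(0)=R^2/(2\sigma^2)$ and
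\begin{align*}
\hat U(0)=\gamma\,U(0)+O(R/\sigma),\qquad \Err\ge|\beta-\gamma|\frac{R^2}{4\sigma^2}.
\end{align*}
\item[(b)] If $\mu$ is $\N(0,\sigma^2)$ conditioned on $[-R,R]$, then $|\hat U-\beta U|\le|\theta|$ everywhere, and $\Uin(R)\sim R^2/(4\sigma^2)$ as $R/\sigma\to\infty$.
\end{itemize}
Consequently, for $\bS=\sigma^2\I$, one has $\sigma^2\Err\to0$ as $\sigma\to0$ for every compactly supported $\mu$ in every dimension if and only if $\min\{a,\lambda\}\ge1$ or $\beta=1$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\begin{remark}\label{rem:width}
For $\beta\ne1$, the linear dependence on $w/\sigma$ in \eqref{eq:temper} is optimal. If $\mu$ is uniform on $\{-\sigma,\sigma\}^d$ and $\bS=\sigma^2\I$, then both $w/\sigma$ and $\Err$ are of order $d$ (Appendix~\ref{app:sharp}). When $w/\sigma$ is large, our bounds concern logarithms of probabilities and do not imply closeness in total variation.
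\end{remark}

\subsection{DP tradeoff for non-Gaussian posteriors}
As in \cite{Wang25}, we consider the tradeoff for a fixed measurement. We measure distortion by posterior log-loss and perception by KL divergence:
\begin{align*}
D(P)=\inf_{\rho}\ &\E_{\hat X\sim\rho}\big[-\log p(\hat X)\big]\\
\text{s.t. }&\KL(\rho\,\|\,p)\le P .
\end{align*}
This curve runs from posterior sampling towards maximum a posteriori estimation. For an isotropic Gaussian posterior, the log-loss is an increasing affine function of the conditional MSE. In general it is a different criterion, and we make no optimality claim for MSE and Wasserstein distance. The excess distortion of the sampler at its own perception level is
\begin{align*}
\Gap=\E_{\hat X\sim q}\big[-\log p(\hat X)\big]-D\big(\KL(q\,\|\,p)\big).
\end{align*}

\begin{thm}\label{thm:dp}
Assume \eqref{eq:model} and $\beta>1$, so that $\gamma=1+\min\{\lambda,1\}(\beta-1)$. Let $\hat X\sim q$.
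\begin{itemize}
\item[(a)] If $\lambda\ge1$, then $\Gap\le24\sqrt\beta\,w/\sigma$. If $\lambda<1$ and $\bS=\sigma^2\I$, then $\Gap\le Cw/\sigma$.
\item[(b)] If $\bS=\sigma^2\I$, then for every $\varrho\ge0$,
\begin{align}
\Pr\{\Uin(\hat X)\ge\varrho\}\le\exp(-\gamma\varrho+Cw/\sigma).\label{eq:tail}
\end{align}
No larger constant can replace $\gamma$. For the mixture of Theorem~\ref{thm:sharp}(a) with $R\ge\sigma$, we have $\Uin\ge R^2/(2\sigma^2)-1/2$ on $\{|x|\le\sigma^2/R\}$, and
\begin{align}
\Pr\{|\hat X|\le\sigma^2/R\}\ge\frac{\sigma}{CR}\exp\Big(-\gamma\frac{R^2}{2\sigma^2}\Big).\label{eq:taillower}
\end{align}
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:dp}.
\end{IEEEproof}

For comparison with part (a), tempering a Gaussian reduces its log-loss by $\frac d2(1-1/\beta)$. The gap is negligible on this scale when $w/\sigma\ll d$. Part (b) shows that samplers with the same order of guarantee on the average tradeoff can differ exponentially in the frequency of implausible outputs.

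\subsection{An illustrative example}
A two-component mixture is also the illustration used in \cite{Wang25}. Take $p=\frac12\N(-R,\sigma^2)+\frac12\N(R,\sigma^2)$, and let $\varepsilon=e^{-R^2/(2\sigma^2)}$. By Theorem~\ref{thm:dp}(b), the output falls in the central interval $|x|\le\sigma^2/R$ with probability $\varepsilon^{\gamma+o(1)}$ as $R/\sigma\to\infty$. Table~\ref{tab:example} compares posterior sampling with three samplers that have $\beta=10$. These three have identical output laws on every Gaussian posterior.

\begin{table}[h]
\centering
\caption{Probability of an output midway between two equal modes.}\label{tab:example}
\begin{tabular}{lcccc}
\toprule
Sampler & $a$ & $\lambda$ & $\beta$ & Probability\\
\midrule
Posterior sampling & $1$ & $1$ & $1$ & $\varepsilon^{1+o(1)}$\\
Variance scaling & $1$ & $0.1$ & $10$ & $\varepsilon^{1.9+o(1)}$\\
Both scalings & $3$ & $0.5$ & $10$ & $\varepsilon^{5.5+o(1)}$\\
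Score scaling & $5.5$ & $1$ & $10$ & $\varepsilon^{10+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

The difference appears in typical samples when there are many local ambiguities. Consider $\lceil\varepsilon^{-2}\rceil$ independent coordinates with this law. Under variance scaling with any fixed $\lambda<1$, some coordinate lies in the central interval with probability tending to one. Under score scaling with any fixed $\beta>2$, this probability tends to zero.

\section{Conclusions}
For Gaussian smoothings of compactly supported measures, we characterized the score- and variance-scaled reverse diffusions that reproduce tempering at the exponential scale. Apart from the exact samplers, they are those that scale neither the score nor the noise below its standard value. For isotropic smoothing, we also obtained the sharp exponents of all the others and their consequences for the log-loss version of the conditional DP tradeoff. The analysis assumes constant scaling factors, continuous time and exact conditional scores. It does not cover discretization error, learned scores or approximate likelihood guidance such as \cite{DPS}.

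\appendices

\section{Proof of Lemma~\ref{lem:fk}}\label{app:fk}
Define $U_t$ by $p_t=\det(2\pi\bC_t)^{-1/2}e^{-U_t}$, so that $U_0=U$. The heat equation and \eqref{eq:v} give
\begin{align}
\nabla U_t=-s_t,\qquad \dv s_t=v_t-\Tr\bC_t^{-1},\qquad \partial_tU_t=-\tfrac12\big(v_t+|s_t|^2\big).\label{eq:heat}
\end{align}
The space-time generator of \eqref{eq:xi} is
\begin{align*}
\mathcal L=\partial_t+\tfrac\lambda2\Delta+(a-1)\langle s_t,\nabla\rangle .
\end{align*}
Fix $T$ and let $H_t^T(z)=\E[\exp(\theta\int_t^Tv_r(\xi_r)dr)\,|\,\xi_t=z]$. Since $\mu$ has compact support, $m_t$ and $v_t$ are smooth with bounded spatial derivatives of all orders. By the Feynman--Kac formula, $H^T$ is a classical solution of $(\mathcal L+\theta v_t)H^T=0$ with $H_T^T=1$, and it has bounded spatial derivatives.

Put $\phi_t=\det(2\pi\bC_t/\beta)^{-1/2}e^{-\beta U_t}$ and $f_t=\phi_tH_t^T$. By \eqref{eq:heat},
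\begin{align*}
\frac{\partial_t\phi_t+\frac\lambda2\Delta\phi_t-a\dv(\phi_ts_t)}{\phi_t}
=-\frac12\Tr\bC_t^{-1}+\frac\beta2v_t+\Big(\frac{\lambda\beta}2-a\Big)\dv s_t+\frac\beta2(1+\lambda\beta-2a)|s_t|^2=\theta v_t,
\end{align*}
because $\lambda\beta=2a-1$. Also $\lambda\nabla\log\phi_t-as_t=(a-1)s_t$. Hence
\begin{align*}
\partial_tf_t+\tfrac\lambda2\Delta f_t-a\dv(f_ts_t)=\phi_t\,(\mathcal L+\theta v_t)H^T=0 .
\end{align*}
This is the Fokker--Planck equation of \eqref{eq:sampler}, indexed by the noise level. The function $f_t$ and its spatial derivatives have Gaussian decay, so we may test the equation against solutions of the sampler's backward equation. It follows that the sampler started from the density $\phi_T/Z_T$, where $Z_T=\int\phi_T$, has output density $\phi_0H_0^T/Z_T$.

For $g\in\R^d$,
\begin{align*}
\big|U_T(\bC_T^{1/2}g)-\tfrac12|g|^2\big|\le R|g|/\sqrt T+R^2/(2T).
\end{align*}
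Thus $Z_T\to1$, and the second moment of $\phi_T/Z_T$ grows at most linearly in $T$. By \eqref{eq:v}, $|\log H-\log H_0^T|\le|\theta|R^2/T$. The output density for this initialization therefore converges in $L^1$ to $\phi_0H$.

It remains to change the initialization. We have
\begin{align*}
\nabla s_t=\bC_t^{-1}\mathbf V_t\bC_t^{-1}-\bC_t^{-1}\preceq\Big(\frac{R^2}{\tau^2}-\frac1{\|\bS\|+t}\Big)\I .
\end{align*}
The distance between two solutions of \eqref{eq:sampler} driven by the same noise is thus multiplied by at most $e^{aR^2/\sigma^2}(1+T/\|\bS\|)^{-a}$. The two initializations can be coupled at a root mean square distance that grows at most like $\sqrt T$. Since $a>1/2$, they have the same limiting output law. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:temper}}\label{app:temper}
We use three facts about a compact convex set $K'\subset\R^d$. First, $w(\mathbf MK')\le\|\mathbf M\|w(K')$ for every matrix $\mathbf M$, by the Sudakov--Fernique inequality. Second, if $b:\R^d\to K'$ is Lipschitz and $h>0$, Gaussian integration by parts gives
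\begin{align}
\E\,(\dv b)(z+\sqrt h\,G)=h^{-1/2}\,\E\langle G,b(z+\sqrt h\,G)\rangle\le w(K')/\sqrt h.\label{eq:ibp}
\end{align}
Third, we use McMullen's bound on the Wills functional \cite{McMullen}, in the Gaussian form of Vitale \cite{Vitale}:
\begin{align}
\mathcal W_h(K'):=(2\pi h)^{-d/2}\int_{\R^d}e^{-\dist(z,K')^2/(2h)}\,dz\le\exp\big(w(K')/\sqrt h\big).\label{eq:wills}
\end{align}

The main step bounds the mean Jacobian of a stochastic flow at each single starting point.

\begin{lem}\label{lem:jac}
Let $c\ge1$, $\omega\ge0$, and let $K_0$ be compact and convex. Let $\mathbf B_t$ and $\mathbf M_t$ be continuous matrix functions with $\|\mathbf B_t\|\le c/\tau$ and $\|\mathbf M_t\|w(K_0)\le\omega/\tau$. Let $b_t(z)\in\mathbf M_tK_0$ be smooth with bounded spatial derivatives on $[0,T]\times\R^d$. If
\begin{align*}
d\xi_t=(\mathbf B_t\xi_t+b_t(\xi_t))\,dt+\sqrt\lambda\,dW_t,\qquad\xi_0=x,
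\end{align*}
then
\begin{align*}
\log\E\exp\int_0^T\dv b_t(\xi_t)\,dt\le47\sqrt{c/\lambda}\;\omega/\sigma .
\end{align*}
\end{lem}
\begin{IEEEproof}
Let $\varphi_h$ be the density of $\N(0,h\I)$. For bounded measurable $f\ge0$ and $t<t'$, define
\begin{align*}
[f]_h=\sup_z\,(\varphi_h*f)(z),\qquad
\mathcal S_{t,t'}f(z)=\E\Big[f(\xi_{t'})\exp\int_t^{t'}\dv b_r(\xi_r)\,dr\,\Big|\,\xi_t=z\Big].
\end{align*}
By the Markov property, $\mathcal S_{t,t''}=\mathcal S_{t,t'}\mathcal S_{t',t''}$.

\underline{One time interval:} Let $\bL_r$ solve $\dot\bL_r=\mathbf B_r\bL_r$ with $\bL_t=\I$. If $\xi_t=z$, variation of constants gives $\xi_{t'}=\bL_{t'}\Psi(z)+\Gamma$, where
\begin{align*}
\Psi(z)=z+\int_t^{t'}\bL_r^{-1}b_r(\xi_r)\,dr,\qquad \Gamma=\sqrt\lambda\int_t^{t'}\bL_{t'}\bL_r^{-1}dW_r .
\end{align*}
The Gaussian vector $\Gamma$ does not depend on $z$. Since the noise is additive, for each Brownian path the map $z\mapsto\xi_{t'}$ is a translate of the flow of an ordinary differential equation. Thus $\Psi$ is a diffeomorphism, and Liouville's formula gives
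\begin{align*}
\det\nabla\Psi(z)=\exp\int_t^{t'}\dv b_r(\xi_r)\,dr .
\end{align*}
Moreover, $\Psi(z)-z$ lies in the deterministic compact convex set $K'=\int_t^{t'}\bL_r^{-1}\mathbf M_rK_0\,dr$, defined by integrating support functions. Substituting $z'=\Psi(z)$, we obtain for every $z_0$
\begin{align*}
(\varphi_h*\mathcal S_{t,t'}f)(z_0)&=\E\int\varphi_h(z-z_0)\,f(\bL_{t'}\Psi(z)+\Gamma)\det\nabla\Psi(z)\,dz\\
&\le\int\sup_{u\in K'}\varphi_h(z'-z_0-u)\;\E f(\bL_{t'}z'+\Gamma)\,dz' .
\end{align*}
If the covariance of $\Gamma$ is at least $h'\I$, the last expectation is at most $[f]_{h'}$. In that case,
\begin{align}
[\mathcal S_{t,t'}f]_h\le\mathcal W_h(K')\,[f]_{h'} .\label{eq:step}
\end{align}

\underline{Iteration over scales:} Take $t>0$ and $t'=(1+1/c)t\le2t$, and put $h(t)=\lambda t/(2ce^2)$. For $r\in[t,t']$, Gronwall's inequality bounds both $\|\bL_r^{-1}\|$ and $\|\bL_r\bL_{t'}^{-1}\|$ by $(t'/t)^c\le e$. The covariance of $\Gamma$ is therefore at least $\lambda e^{-2}(t'-t)\I\succeq h(t')\I$, and
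\begin{align}
\log\mathcal W_{h(t)}(K')\le\frac{w(K')}{\sqrt{h(t)}}\le\frac e{\sqrt{h(t)}}\int_t^{t'}\frac{\omega\,dr}{\sigma^2+r}\le2e^2\sqrt{\frac c\lambda}\int_t^{t'}\frac{\omega\,dr}{\sqrt r\,(\sigma^2+r)} .\label{eq:block}
\end{align}
Apply \eqref{eq:step} between consecutive points $t_j=(1+1/c)^{-j}T$. Since $\int_0^\infty r^{-1/2}(\sigma^2+r)^{-1}dr=\pi/\sigma$, we get
\begin{align*}
\log\,[\mathcal S_{t_j,T}1]_{h(t_j)}\le2\pi e^2\sqrt{c/\lambda}\;\omega/\sigma\qquad\text{for all }j.
\end{align*}
The function $(t,z)\mapsto\mathcal S_{t,T}1(z)$ is bounded and continuous. Hence $(\varphi_{h(t_j)}*\mathcal S_{t_j,T}1)(x)\to\mathcal S_{0,T}1(x)$ as $j\to\infty$. Finally, $2\pi e^2<47$.
\end{IEEEproof}

\underline{The case $a>1$:} Apply Lemma~\ref{lem:jac} to \eqref{eq:xi} with $\mathbf M_t=-\mathbf B_t=(a-1)\bC_t^{-1}$, $b_t=\mathbf M_tm_t$, $K_0=K$, $c=a$ and $\omega=(a-1)w$. Let $T\to\infty$ and use $a/\lambda\le\beta$. For $J=e^{(a-1)A_\infty}\ge1$, this gives
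\begin{align*}
\log\E J\le47\sqrt\beta\,(a-1)\,w/\sigma .
\end{align*}
Now $H=\E J^\kappa$ with $\kappa=\theta/(a-1)=(\beta-1)/(\lambda\beta-1)$, and $\kappa\le1$ because $\lambda\ge1$. Jensen's inequality gives $1\le H\le(\E J)^\kappa$ if $\kappa\ge0$, and $(\E J)^\kappa\le H\le1$ if $\kappa<0$. Thus $\log H$ has constant sign and $|\log H|\le|\kappa|\log\E J$, so that
\begin{align}
|\log H(x)|\le24\,|\beta-1|\sqrt\beta\,w/\sigma .\label{eq:Hbound}
\end{align}

\underline{The case $a=1$:} Here $\beta=1/\lambda\le1$ and $\xi_t=x+\sqrt\lambda W_t$. By \eqref{eq:ibp}, $\E v_t(\xi_t)\le w/(\tau\sqrt{\lambda t})$, and hence $\E A_\infty\le\pi\sqrt\beta\,w/\sigma$. Jensen's inequality gives $0\ge\log H\ge\theta\,\E A_\infty$, so \eqref{eq:Hbound} holds again. In both cases, \eqref{eq:temper} follows from \eqref{eq:osc}.

\underline{Affine dimension $k$:} If $k=0$, then $H=1$. Otherwise put $L=2+R^2/\sigma^2$, $t_*=\sigma^2/L$ and $T=\sigma^2L$. By \eqref{eq:v}, $A_\infty-A_T\le1$. Treat $[t_*,T]$ as a single interval in \eqref{eq:step}, with $f=1$ and $h=h(t_*)$. The set $K'$ is a dilate of $K$ by a factor at most $(1+L)^{a-1}$. It lies in a $k$-dimensional cube of side $2R(1+L)^{a-1}$, so
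\begin{align*}
\mathcal W_{h(t_*)}(K')\le\Big(1+\frac{2R(1+L)^{a-1}}{\sqrt{2\pi h(t_*)}}\Big)^k\le(CL^a)^k .
\end{align*}
On $(0,t_*]$ use the geometric intervals as before. By \eqref{eq:block}, they add at most $Cw\sqrt{t_*}/\sigma^2\le C\sqrt k$ to the logarithm. Hence $\log\E J\le Ck\log L$, and the same use of Jensen's inequality finishes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exponents}}\label{app:exponents}
Put
\begin{align}
\delta=\beta-\gamma=(1-\nu)(2a-1-\nu)/\lambda .\label{eq:delta}
\end{align}
In the three cases of \eqref{eq:gamma}, $\delta$ equals $0$, $(1-\lambda)(\beta-1)$ and $-(1-a)^2/\lambda$, respectively. The third case forces $\beta<1$. Thus $\delta\ge0$ if $\beta\ge1$, and $\delta\le0$ if $\beta<1$. By Lemma~\ref{lem:fk}, it suffices to prove
\begin{align}
\log H\le\delta\,\Uin+Cw/\sigma\quad\text{if }\beta\ge1,\qquad\quad
\log H\ge\delta\,\Uin-Cw/\sigma\quad\text{if }\beta<1.\label{eq:goal}
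\end{align}
The first case of \eqref{eq:gamma} is covered by \eqref{eq:Hbound}. In the other two, we bound $\E e^{\theta A_T}$ uniformly in $T$ and let $T\to\infty$. We write $\Pi$ for the Euclidean projection onto $K$. It satisfies
\begin{align}
\langle u-\Pi(z),\,z-\Pi(z)\rangle\le0\qquad\text{for all }u\in K.\label{eq:proj}
\end{align}

\subsection{The case $\lambda<\min\{1,a\}$}
\underline{A smoothed projection:} The function
\begin{align*}
Q(z)=\max_{u\in K}\big(\langle u,z\rangle-\tfrac12|u|^2\big)=\tfrac12|z|^2-\tfrac12\dist(z,K)^2
\end{align*}
is convex with gradient $\Pi$. Let $Q_t(z)=\E Q(z+\sqrt\tau G)$ and $\Pi_t=\nabla Q_t$. Then $\Pi_t$ takes values in $K$, $\partial_tQ_t=\frac12\dv\Pi_t$, and for $u\in K$,
\begin{align}
Q\le Q_t\le Q+w\sqrt\tau,\qquad \dv\Pi_t\le w/\sqrt\tau,\qquad \langle u-\Pi_t(z),\,\Pi_t(z)-z\rangle\ge-w\sqrt\tau .\label{eq:smooth}
\end{align}
The first claim follows from convexity and from $Q(z+g)\le Q(z)+\max_{u\in K}\langle u,g\rangle$. The second is \eqref{eq:ibp}. For the third, put $\Pi'=\Pi(z+\sqrt\tau G)$. By \eqref{eq:proj},
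\begin{align*}
\E\langle u-\Pi',\,\Pi'-z\rangle\ge\sqrt\tau\,\E\langle u-\Pi',G\rangle\ge-w\sqrt\tau .
\end{align*}
The integrand on the left is concave in $\Pi'$ and $\E\Pi'=\Pi_t(z)$, so Jensen's inequality gives the claim.

\underline{A pathwise inequality:} Define
\begin{align*}
\ell_t(z)=-U_t(z)+\frac{|z|^2/2-Q_t(z)}\tau,\qquad g_t=\nabla\ell_t=\frac{m_t-\Pi_t}\tau,\qquad n_t=\frac{\Pi_t-z}\tau .
\end{align*}
Then $s_t=g_t+n_t$ and $\Delta\ell_t=v_t-\dv\Pi_t/\tau$. Since $U_t(z)\ge\dist(z,K)^2/(2\tau)$, \eqref{eq:smooth} gives
\begin{align}
\ell_t\le0,\qquad-\ell_0(x)\le\Uin(x)+w/\sigma .\label{eq:ends}
\end{align}
Next, $|z|^2/2-Q_t\le\frac12\dist(z,K)^2\le\frac12\tau^2|n_t|^2$. Together with \eqref{eq:heat}, this yields
\begin{align*}
\partial_t\ell_t\ge\tfrac12v_t+\tfrac12|g_t|^2+\langle g_t,n_t\rangle-\frac{\dv\Pi_t}{2\tau}.
\end{align*}
Using \eqref{eq:smooth} with $u=m_t(z)$, we find
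\begin{align*}
\mathcal L\ell_t&\ge\frac{1+\lambda}2\Big(v_t-\frac{\dv\Pi_t}\tau\Big)+\Big(a-\frac12\Big)|g_t|^2+a\langle g_t,n_t\rangle\\
&\ge\frac{1+\lambda}2v_t+\Big(a-\frac12\Big)|g_t|^2-\Big(a+\frac{1+\lambda}2\Big)\frac w{\tau^{3/2}} .
\end{align*}
Let $M_T=\lambda^{-1/2}\int_0^T\langle g_t(\xi_t),dW_t\rangle$. Its quadratic variation $\langle M\rangle_T$ is bounded because $|g_t|\le2R/\tau$. It\^o's formula, \eqref{eq:ends} and $\int_0^\infty\tau^{-3/2}dt=2/\sigma$ show that, almost surely,
\begin{align}
Y:=\frac{1+\lambda}2A_T+\lambda M_T+\lambda\Big(a-\frac12\Big)\langle M\rangle_T\le\Uin(x)+(2a+\lambda+2)\frac w\sigma .\label{eq:path}
\end{align}

\underline{Two changes of measure:} Put $c_1=1-\lambda$ and $c_2=-\lambda(\beta-1)$, and define
\begin{align*}
\Xi_1=(a-\lambda)A_T+c_1M_T-\tfrac12c_1^2\langle M\rangle_T,\qquad \Xi_2=c_2M_T-\tfrac12c_2^2\langle M\rangle_T .
\end{align*}
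Then $\E e^{\Xi_2}=1$. By Girsanov's theorem, $\E e^{\Xi_1}=\E'e^{(a-\lambda)A_T}$, where under $\E'$ the drift of $\xi$ is
\begin{align*}
(a-1)s_t+c_1g_t=-\frac{a-1}\tau z+b_t,\qquad b_t=\frac{(a-\lambda)m_t-(1-\lambda)\Pi_t}\tau .
\end{align*}
By \eqref{eq:smooth}, $(a-\lambda)v_t\le\dv b_t+w\tau^{-3/2}$. Apply Lemma~\ref{lem:jac} with $\mathbf M_t=\I/\tau$, $c=\max\{1,a\}$ and $K_0=(a-\lambda)K+(1-\lambda)(-K)$, whose width is $(a+1-2\lambda)w$. We obtain
\begin{align}
\E e^{\Xi_1}\le e^{Cw/\sigma}.\label{eq:xi1}
\end{align}

\underline{Combining the estimates:} With $\kappa=\lambda^2(\beta-1)/(2a-2\lambda)$, we have the identity
\begin{align}
\theta A_T=\delta Y+\kappa\,\Xi_1+(1-\kappa)\,\Xi_2 .\label{eq:identity}
\end{align}
To verify it, note that $c_1-c_2=2a-2\lambda$, $c_1+c_2=2-2a$ and $c_1c_2=-\lambda\delta$. The coefficients of $A_T$, $M_T$ and $\langle M\rangle_T$ agree because
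\begin{align*}
\tfrac12(1+\lambda)\delta+\kappa(a-\lambda)&=\tfrac12(1-\lambda^2)(\beta-1)+\tfrac12\lambda^2(\beta-1)=\theta,\\
\kappa c_1+(1-\kappa)c_2&=\lambda^2(\beta-1)-\lambda(\beta-1)=-\lambda\delta,\\
\kappa c_1^2+(1-\kappa)c_2^2&=-\lambda\delta(c_1+c_2)-c_1c_2=\lambda\delta(2a-1).
\end{align*}

Suppose $\beta\ge1$. Then $\delta\ge0$, and $0\le\kappa<1$ because $2a-2\lambda=\lambda(\beta-1)+1-\lambda$. Jensen's inequality for the probability measure with density $e^{\Xi_2}$ gives
\begin{align*}
\E e^{\kappa\Xi_1+(1-\kappa)\Xi_2}=\E\big[e^{\Xi_2}(e^{\Xi_1-\Xi_2})^\kappa\big]\le(\E e^{\Xi_1})^\kappa .
\end{align*}
With \eqref{eq:path}--\eqref{eq:identity}, this proves the first inequality in \eqref{eq:goal}.

If $\beta<1$, then $\delta<0$ and $\kappa<0$. Jensen's inequality is reversed, and \eqref{eq:path} and \eqref{eq:xi1} now bound $\delta Y$ and $(\E e^{\Xi_1})^\kappa$ from below. This proves the second inequality.

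\subsection{The case $a<1$ and $a\le\lambda$}
Let $u_0=\Pi(x)$, and now put
\begin{align*}
\ell_t(z)=-U_t(z)+\frac{|z-u_0|^2}{2\tau},\qquad g_t=\nabla\ell_t=\frac{m_t-u_0}\tau,\qquad \chi(z)=\max_{u\in K}\langle u-u_0,z-u_0\rangle .
\end{align*}
Then $\ell_0(x)=-\Uin(x)$ and $\Delta\ell_t=v_t$. Expanding the square in $e^{-U_t(z)}=\int e^{-|z-u|^2/(2\tau)}\mu(du)$ around $u_0$ gives $\ell_t\le\chi/\tau$.

Add the bounded term $(1-a)g_t$ to the drift in \eqref{eq:xi}, and let $\E'$ denote expectation under the new law. Girsanov's theorem and Jensen's inequality give
\begin{align}
\log\E e^{\theta A_T}\ge\theta\,\E'A_T-\frac{(1-a)^2}{2\lambda}\,\E'\!\int_0^T|g_t(\xi_t)|^2dt .\label{eq:dv}
\end{align}
The new drift is the affine field $(1-a)(z-u_0)/\tau$. Hence $\xi_t-u_0$ has the law of $(\tau/\sigma^2)^{1-a}(x-u_0)+\eta_tG$, where
\begin{align*}
\eta_t^2=\lambda\int_{\sigma^2}^\tau(\tau/r)^{2-2a}dr\in[\lambda t,\ \tau/\beta].
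\end{align*}
By \eqref{eq:ibp}, $\E'v_t(\xi_t)\le w/(\tau\sqrt{\lambda t})$, so $\E'A_T\le\pi w/(\sigma\sqrt\lambda)$. By \eqref{eq:proj}, $\E'\chi(\xi_t)\le w\sqrt{\tau/\beta}$.

From \eqref{eq:heat} and It\^o's formula,
\begin{align*}
\frac d{dt}\E'\ell_t(\xi_t)=\E'\Big[\frac{1+\lambda}2v_t+\frac12|g_t|^2-\frac a\tau\langle g_t,\xi_t-u_0\rangle\Big]\ge\frac12\E'|g_t|^2-\frac{aw}{\sqrt\beta\,\tau^{3/2}} .
\end{align*}
Integrating and using $\E'\ell_T(\xi_T)\le w/(\sigma\sqrt\beta)$, we obtain
\begin{align*}
\frac12\,\E'\!\int_0^T|g_t(\xi_t)|^2dt\le\Uin(x)+\frac{(1+2a)w}{\sigma\sqrt\beta}.
\end{align*}
Substitution in \eqref{eq:dv} gives the second inequality in \eqref{eq:goal}, since $\delta=-(1-a)^2/\lambda$. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:sharp} and Remark~\ref{rem:width}}\label{app:sharp}
\underline{Part (a):} For this mixture, $w=R\sqrt{2/\pi}$ and
\begin{align}
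U(x)=\frac{x^2+R^2}{2\sigma^2}-\log\cosh\frac{Rx}{\sigma^2}.\label{eq:twomode}
\end{align}
We claim that
\begin{align}
\log H(0)\ge\delta\,U(0)\quad\text{if }\beta\ge1,\qquad\quad\log H(0)\le\delta\,U(0)\quad\text{if }\beta<1.\label{eq:converse}
\end{align}
If $\nu=1$, then $\delta=0$ and the claim is part of Lemma~\ref{lem:fk}. Let $\nu<1$. Put $g=m_t/\tau=(R/\tau)\tanh(Rz/\tau)$, so that $gz\ge0$, $\partial_zg=v_t$ and $g^2+v_t=R^2/\tau^2$. Consider
\begin{align*}
F_t(z)=\exp\Big(\frac{\delta R^2}{2\tau}\Big)\cosh\Big(\frac{Rz}\tau\Big)^{-j},\qquad j=\frac{2a-1-\nu}\lambda .
\end{align*}
We have $\partial_z\log F_t=-jg$ and $\partial_t\log F_t=-\frac\delta2(g^2+v_t)+jgz/\tau$. Therefore
\begin{align*}
\frac{(\mathcal L+\theta v_t)F_t}{F_t}&=\frac{aj\,gz}\tau+\frac{g^2}2\big(\lambda j^2-2(a-1)j-\delta\big)+\frac{v_t}2\big(\beta-1-\lambda j-\delta\big)\\
&=\frac{aj\,gz}\tau+\frac{v_t}2(2a-\nu)\Big(\frac\nu\lambda-1\Big),
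\end{align*}
where we used $\delta=(1-\nu)j$ and $\beta-\delta=\gamma$.

If $\beta\ge1$, then $\nu=\lambda$ and $j=\beta-1\ge0$. Hence $e^{\theta A_t}F_t(\xi_t)$ is a bounded submartingale. Since $F_T\le e^{\delta R^2/(2T)}$, letting $T\to\infty$ gives
\begin{align}
H(x)\ge F_0(x)=e^{\delta R^2/(2\sigma^2)}\cosh(Rx/\sigma^2)^{-(\beta-1)} .\label{eq:Hlower}
\end{align}
If $\beta<1$, then $j<0$ and $\nu\le\lambda$. The same process is now a nonnegative local supermartingale, hence a supermartingale. Since $F_T\ge e^{\delta R^2/(2T)}$, we get $H(0)\le F_0(0)$. This proves \eqref{eq:converse}. Together with \eqref{eq:goal}, it gives $\hat U(0)=\gamma U(0)+O(R/\sigma)$.

For fixed $t$ and a fixed Brownian path, $\xi_t-(\sigma^2/\tau)^{a-1}x$ is bounded uniformly in $x$. Thus $v_t(\xi_t)\to0$ as $x\to\infty$, and $H(x)\to1$ by dominated convergence. On the other hand, \eqref{eq:converse} gives $|\log H(0)|\ge|\delta|R^2/(2\sigma^2)$. The lower bound on $\Err$ follows from \eqref{eq:osc}.

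\underline{Part (b):} Given $S+\sqrt\tau G=z$, the law of $S$ is a Gaussian of variance at most $\sigma^2$ conditioned on an interval. Such conditioning does not increase the variance \cite{BL}. Hence $v_t\le\sigma^2/\tau^2$, $A_\infty\le1$ and $|\log H|\le|\theta|$. Since $(R-u)^2+u^2=2(u-R/2)^2+R^2/2$, we also have $e^{-U(R)}=(2^{-1/2}+o(1))\,e^{-R^2/(4\sigma^2)}$, while $\Uout(R)=0$.

\underline{The equivalence:} If $\beta=1$, then $H=1$ and $\Err=0$. If $\min\{a,\lambda\}\ge1$, Theorem~\ref{thm:temper} applies. In all remaining cases $\delta\ne0$, by the values listed after \eqref{eq:delta}, and part (a) is a counterexample.

\underline{Remark~\ref{rem:width}:} For the uniform measure on $\{-\sigma,\sigma\}^d$, we have $w/\sigma=d\sqrt{2/\pi}$. The coordinates of \eqref{eq:xi} are independent, so $H(x)=\prod_iH_1(x_i)$, where $H_1$ is the factor of part (a) with $R=\sigma$. Since $v_t>0$ and $\theta\ne0$, we have $H_1(0)\ne1$, whereas $H_1\to1$ at infinity. By \eqref{eq:osc} and \eqref{eq:v}, $\frac d2|\log H_1(0)|\le\Err\le|\theta|d$. \hfill$\blacksquare$

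\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}
\underline{Part (b):} Since $\gamma\le\beta$, Theorem~\ref{thm:exponents} and \eqref{eq:wills} give
\begin{align}
\E e^{\gamma\Uin(\hat X)}\le e^{Cw/\sigma}\,\mathcal W_{\sigma^2/\beta}(K)\le e^{(C+\sqrt\beta)w/\sigma}.\label{eq:mgf}
\end{align}
Markov's inequality proves \eqref{eq:tail}.

For the two-component mixture, let $R\ge\sigma$ and $|x|\le\sigma^2/R$. Then $\Uout(x)=0$, and \eqref{eq:twomode} gives $|U(x)-R^2/(2\sigma^2)|\le1/2$. Also $\log H(x)\ge\delta R^2/(2\sigma^2)-\theta$, by \eqref{eq:Hlower} if $\lambda<1$ and by $H\ge1$ if $\lambda\ge1$. Thus $q(x)\ge(C\sigma)^{-1}e^{-\gamma R^2/(2\sigma^2)}$ on this interval, which proves \eqref{eq:taillower}. Letting $R/\sigma\to\infty$ shows that $\gamma$ cannot be increased in \eqref{eq:tail}.

\underline{Part (a):} For every density $\rho$,
\begin{align*}
\KL(\rho\,\|\,\pb)=\KL(\rho\,\|\,p)+(\beta-1)\,\E_\rho[-\log p]+\log\int p^\beta .
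\end{align*}
All terms are finite for $\rho=q$, because $H$ is bounded. Compare this identity for $q$ and for any $\rho$ with $\KL(\rho\,\|\,p)\le\KL(q\,\|\,p)$. Since $\KL(\rho\,\|\,\pb)\ge0$,
\begin{align*}
(\beta-1)\Gap\le\KL(q\,\|\,\pb)\le\E\log H(\hat X),
\end{align*}
where the last step uses $q/\pb=H/\int H\pb$ and $H\ge1$. If $\lambda\ge1$, then $a>1$ and \eqref{eq:Hbound} gives the first bound. If $\lambda<1$ and $\bS=\sigma^2\I$, then \eqref{eq:goal} gives $\E\log H(\hat X)\le\delta\,\E\Uin(\hat X)+Cw/\sigma$. Finally, $\E\Uin(\hat X)\le Cw/\sigma$ by \eqref{eq:mgf} and Jensen's inequality. \hfill$\blacksquare$

\end{document}
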